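# On Competitive Query Algorithms: The Price of Not Knowing the Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ rows of length $m$ are drawn independently from an unknown distribution, and that each row must be probed until the entries seen certify a solution to a fixed problem. How much cheaper would this be if the distribution were known? Uitto and Wattenhofer studied this ratio for the problem of finding a 1-entry. We characterize it for every zero-error query problem with unit-cost probes, when rows arrive one at a time and each is revealed once it is solved. The ratio is obtained by counting hard nodes in shallow decision trees, where hardness refers to a single row. The formula is accurate to a factor $\mathcal{O}(\sqrt{\log m/\log\log m})$, which is sometimes attained, and to a constant factor if the ratio is $m^{\Omega(1)}$. For recommendation goals that depend only on the multiset of positive ratings found, no row needs to be revealed for free. With $n$ customers served one at a time and $n$ books, the ratio is $\Theta(n^{k/(k+1)})$ for finding a fixed number $k$ of liked books per customer. It is $\Theta(n/\log n)$ for finding one top-rated book on a three-level scale.

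*Keywords:* Learning, Online, Recommendation, Query Complexity, Decision Trees

## 1. Introduction

An algorithm that solves many instances of one problem collects its own training data. With enough instances it does as well as an algorithm that knew the input distribution from the start. We ask how many instances this takes, and what is lost until then.

Uitto and Wattenhofer [16] posed this question for a bookstore that must find one liked book for each of $n$ customers. Their benchmark, the *quasi-offline* algorithm, knows the distribution of tastes but not the taste of any individual. For $\mathcal{O}(n)$ books they showed that the best ratio lies between $\Omega(\sqrt n)$ and $\mathcal{O}(\sqrt n\log^2 n)$. They also remarked that the benchmark makes sense for other problems.

In their problem the benchmark cannot personalize. A customer who is still unsatisfied has given only negative answers, so everyone receives the same list of books. This changes as soon as a customer wants two books, or can rate a book as mediocre. The benchmark is then an arbitrary adaptive decision tree. In this paper, we treat all such problems at once.

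**Definition 1** (Quasi-Competitive Ratio)**.** *Let $\mathrm{OPT}(D)$ be the least expected number of probes needed to solve one row drawn from a known distribution $D$. The quasi-competitive ratio of a problem is*
$$\inf_A\ \sup_D\ \frac{\mathbb{E}[\text{cost of } A \text{ on } n \text{ independent rows from } D]}{n\cdot \mathrm{OPT}(D)},$$
*where $A$ ranges over the randomized online algorithms that are not given $D$. We denote it by $\rho(n)$ in the* open *model, where each row is revealed for free once it is solved. We denote it by $\rho^*(n)$ in the* closed *model, where the algorithm sees only the entries it pays for.*

Our formula uses only the single-row version of the problem. Call a partly probed row *$(b,\lambda)$-hard* if finishing it takes more than $\lambda b$ expected probes, even under the promise that some $b$ entries certify a solution. Let $G(b,\lambda)$ be the largest number of such nodes among the first $b$ levels of a decision tree, and let $c_0$ be the size of the smallest certificate. Put
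$$W(\lambda)=\sum_{b=1,2,4,\dots} b\cdot G(b,\lambda),\qquad \Phi(n)=\min\{\lambda\in\{1,2,\dots\} : W(\lambda)<nc_0\}.$$

Our main result (Theorem 12) is that for every problem and every $n$,
$$\frac{\Phi(n)}{40}\ \le\ \rho(n)\ \le\ \mathcal{O}\left(\Phi(n)\left(1+\sqrt{\frac{\log m}{\log(\Phi(n)+\log m)}}\right)\right),$$
with absolute constants. In terms of training time, about $W(\lambda)/c_0$ rows are necessary to reach a ratio of order $\lambda$, and $\log_\lambda m$ times as many are sufficient. The upper bound even holds for an arbitrary sequence of rows, against the best decision tree in hindsight.

One consequence is that the square root in [16] is a universal limit: every problem satisfies $\rho(n)=\Omega(\rho(1)/\sqrt n)$. In the closed model, our bound on the training time grows by a factor of at most $m$, and some problems require nearly this much. There is no such loss for recommendation goals that depend only on the multiset of positive ratings found. For every fixed goal of this kind and $m=n$, both ratios are $\Theta(n^{k/(k+1)})$ for an explicit integer $k$, or both are $\Theta(n/\log n)$.

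The two bounds match for a simple reason. The learner never has to learn the whole optimal tree. It only has to learn how to leave the hard nodes, since it can finish a row from any other node without help. Conversely, an adversary can hide one row behind every hard node, and the benchmark can afford to memorize all of these rows.

Throughout, probes have unit cost, algorithms never err, and computation is free. Our algorithm is not computationally efficient. It also finishes one row before starting the next, so the upper bounds do not cover the arrival rule of [16], where each probe goes to a random unsatisfied customer. The lower bounds hold under that rule as well.

## 2. Related Work

The closest work is [16]. It identifies the quasi-offline algorithm for finding a 1-entry with Min Sum Set Cover, for which the greedy order is a 4-approximation [9]. Its lower bound hides rare customers in a crowd of easy ones, and our Theorem 8 extends that construction. The same authors later studied an algorithm that knows the matrix up to the order of its rows [15]. Earlier competitive guarantees for recommendation, by Drineas et al. [8] and Awerbuch et al. [2], depend on the presence of groups of similar users.

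Our open model is a query version of the self-improving algorithms of Ailon et al. [1]. Their algorithms assume independent coordinates, and they show that sorting under arbitrary distributions needs exponential space. Chawla et al. [5] observed that fully adaptive search strategies cannot in general be learned from samples, because the first few probes may encode the location of the answer. They therefore compete with strategies that probe in a fixed order. The quantity $W$ measures how much room a given problem leaves for such encodings.

Cheap evaluation of particular classes of functions under a distribution is studied in [7, 10, 13]. At the other extreme, $\rho(1)$ compares an algorithm with the shortest certificate of its input, as in the unit-cost case of priced information [4] and in instance complexity [11]. We know of no earlier characterization of the ratio for general query problems and general $n$.

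The tools in our algorithm are standard. It uses multiplicative weights [14], and updates them only when the successful choices have small weight, as in Clarkson's algorithm [6]. Weighting all trees of a family appears in [12], and paying for feedback at random times appears in label efficient prediction [3]. Our contribution is to apply these tools only to the hard nodes, one scale at a time, and to show that the resulting cost is unavoidable.

## 3. Model

Let $\Sigma$ be a finite alphabet and let $m\ge2$. Logarithms without a subscript have base 2. A *partial row* $\sigma$ assigns values in $\Sigma$ to some of the $m$ columns, and $|\sigma|$ is the number of these columns. We write $\sigma\subseteq\sigma'$ if $\sigma'$ extends $\sigma$.

A *problem* consists of a non-empty set $X\subseteq\Sigma^m$ of admissible rows and a family of partial rows called *certificates*. Every extension of a certificate is a certificate, every $x\in X$ is one, and the empty partial row is not. This covers the zero-error evaluation of any non-constant total or partial function, as well as search problems. Let $C(x)$ be the size of the smallest certificate contained in $x$, and let $c_0=\min_{x\in X}C(x)\ge1$.

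A *tree* $\tau$ assigns to each partial row $\sigma$ with $|\sigma|<m$ an unprobed column $\tau(\sigma)$. Following $\tau$ on $x$ produces partial rows $\emptyset=\tau_0(x)\subset\tau_1(x)\subset\dots\subset\tau_m(x)=x$. The partial rows $\tau_i(x)$ with $x\in X$ are the *nodes* of $\tau$ at *depth* $i$. We let $\mathrm{cost}(\tau,x)$ be the least $i$ for which $\tau_i(x)$ is a certificate. Every deterministic probing strategy can be written as a tree by skipping repeated probes. Thus $\mathrm{OPT}(D)=\min_\tau\mathbb{E}_{x\sim D}\,\mathrm{cost}(\tau,x)$. For a sequence of rows we put
$$\mathrm{OPT}(x_1,\dots,x_n)=\min_\tau\sum_t\mathrm{cost}(\tau,x_t).$$

An online algorithm receives the rows one at a time. It must probe the current row until it has seen a certificate, and it may continue probing before it moves on. To treat both models together, we also let it *inspect* a solved row, that is, see all of it, at a price $\pi$. The open model has $\pi=0$. In the closed model, an inspection can be carried out by probing, so we may take $\pi=m$. Clearly $1\le\rho(n)\le\rho^*(n)$.

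The following notion describes what can be done without any learning.

**Definition 2** (Hardness)**.** *Let $X(\sigma,b)=\{x\in X:\sigma\subseteq x,\ C(x)\le b\}$. Consider randomized strategies that are given $\sigma$ and probe further entries until they have a certificate. The hardness $h(\sigma,b)$ is the least worst-case expected number of further probes on $X(\sigma,b)$, and it is $0$ if this set is empty. The partial row $\sigma$ is $(b,\lambda)$-hard if $h(\sigma,b)>\lambda b$.*

We fix a strategy $A_{\sigma,b}$ that attains $h(\sigma,b)$. If $X(\sigma,b)$ is non-empty, the minimax theorem for finite games [17] gives a distribution $\mu_{\sigma,b}$ on it against which every deterministic strategy needs at least $h(\sigma,b)$ expected probes.

**Observation 3.** *Hardness has the following properties.*

1. *If $\sigma\subseteq\sigma'$ and $b\le b'$, then $h(\sigma',b)\le h(\sigma,b)\le h(\sigma,b')$.*
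2. *We have $h(\sigma,b)\le m-|\sigma|$. Moreover, $h(\sigma,b)=0$ if $\sigma$ is a certificate or $b<c_0$.*
3. *For every unprobed column $j$, some value $a$ satisfies $h(\sigma\cup\{j\mapsto a\},b)\ge h(\sigma,b)-1$.*

*Proof.* A strategy for $\sigma$ can be simulated from $\sigma'$, and decreasing $b$ only removes rows. This gives the first claim. The second is immediate. For the third, consider the strategy that probes $j$ and then continues optimally. □

**Definition 4** (Growth)**.** *A* level *is a power of two $b\ge1$. For a level $b$ and an integer $\lambda\ge1$, let $G(b,\lambda)$ be the maximum, over all trees, of the number of $(b,\lambda)$-hard nodes of depth less than $b$. Let $W(\lambda)=\sum_b b\cdot G(b,\lambda)$, summed over all levels. Let $\Phi(n)$ be the least integer $\lambda\ge1$ with $W(\lambda)<nc_0$.*

By Observation 3, $G(b,\lambda)=0$ unless $c_0\le b<m/\lambda$. Hence $W$ is finite and $\Phi(n)\le m$.

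## 4. The Quasi-offline Algorithm

We first check that an algorithm that knows $D$ gains nothing from having several rows.

**Observation 5.** *Fix the random choices of an algorithm and all rows but one. Then the probes made on the remaining row, up to its first certificate, follow a tree. In particular, the optimal quasi-offline cost is $n\cdot\mathrm{OPT}(D)$.*

*Proof.* Once everything else is fixed, each probe on the row is determined by the earlier answers in that row. If the rows are independent, the remaining row still has distribution $D$, so it costs at least $\mathrm{OPT}(D)$ in expectation. Using an optimal tree on every row attains this bound. □

The observation also applies to algorithms that interleave their probes to different rows, in an order that is chosen freely or at random.

Next we show that the quasi-offline algorithm can memorize one row for each hard node. Fix $\lambda$, and for every level $b$ fix a tree $\tau^b$ that attains $G(b,\lambda)$. A *site* is a pair $(b,\sigma)$, where $\sigma$ is a $(b,\lambda)$-hard node of $\tau^b$ of depth less than $b$. Its *weight* is $b$. Every site has weight at least $c_0$, and the total weight is $W(\lambda)$.

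**Lemma 6.** *Let $y_0$ be a row with $C(y_0)=c_0$. Let $J$ be a set of sites, and choose a row $y_s\in X(\sigma,b)$ for each $s=(b,\sigma)\in J$. There is a single tree that has cost $c_0$ on $y_0$ and cost at most $c_0+6b$ on $y_s$, for every $s=(b,\sigma)\in J$.*

*Proof.* First probe the columns of a smallest certificate of $y_0$. Then go through the levels $b$ that occur in $J$ in increasing order, and do the following.

1. Follow $\tau^b$ for $b$ probes. The *candidates* are the rows $y_{(b,\sigma)}$ whose node $\sigma$ lies on the path taken. There is at most one for each depth below $b$.
2. While two candidates differ, probe a column in which they differ and discard the candidates that contradict the answer. This takes fewer than $b$ probes.
3. If a candidate remains, probe the columns of one of its smallest certificates. This takes at most $b$ probes.

If the input is $y_{(b,\sigma)}$, it extends $\sigma$, so its path in $\tau^b$ passes through $\sigma$. It is therefore a candidate at level $b$, it is never discarded, and step 3 solves it. The total cost is at most $c_0+3(1+2+4+\dots+b)\le c_0+6b$. □

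The last lemma of this section says that $W$ decays at least quadratically. It is the source of the square roots in our bounds.

**Lemma 7.** *If $K\ge2$ is a power of two, then $W(2K\lambda)\le 2W(\lambda)/K^2$.*

*Proof.* Fix a level $b$ and a tree with $N=G(b,2K\lambda)$ nodes that are $(b,2K\lambda)$-hard and have depth less than $b$. Call such a node *last* if no other one lies below it. Each of the $N$ nodes lies on the path from the root to a last node, and such a path has at most $b$ nodes. So there are at least $N/b$ last nodes.

Let $\sigma$ be a last node. Then $m-|\sigma|\ge h(\sigma,b)>2K\lambda b$. By Observation 3, we can walk down the tree from $\sigma$ to depth $Kb-1$ while $h(\cdot,b)$ drops by at most one per step. Every partial row $\sigma'$ on this walk satisfies
$$h(\sigma',Kb)\ge h(\sigma',b)>2K\lambda b-Kb\ge\lambda Kb .$$
In particular, it extends to an admissible row, so it is a node, and it is $(Kb,\lambda)$-hard.

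Each walk contains at least $Kb-b\ge Kb/2$ nodes, and walks from different last nodes are disjoint. Therefore $G(Kb,\lambda)\ge(K/2)\,G(b,2K\lambda)$. Multiplying by $Kb$ and summing over $b$ proves the claim. □

## 5. Online Algorithms

### 5.1. The Lower Bound

A row that occurs only once cannot be learned before it has to be solved. We place such a row at each of many sites.

**Theorem 8.** *If $W(\lambda)\ge nc_0$, then $\rho(n)\ge\lambda/20$. The same bound holds for algorithms that interleave the rows.*

*Proof.* Let $J$ consist of $n$ sites, or of all sites if there are fewer. In either case its total weight $V$ is at least $nc_0$. For each $s=(b,\sigma)\in J$, draw $y_s$ from $\mu_{\sigma,b}$, independently.

Take $n$ slots. Put each $y_s$ in a slot of its own, and fill the remaining slots with a row $y_0$ such that $C(y_0)=c_0$. Let $D_y$ be the distribution of the row in a uniformly random slot. By Lemma 6, for every outcome of $y$,
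$$n\cdot\mathrm{OPT}(D_y)\le nc_0+6V\le7V .$$

Now run any algorithm on $n$ rows from $D_y$. The slot of a site $s=(b,\sigma)$ is drawn exactly once with probability $(1-1/n)^{n-1}\ge1/e$. Condition on a sequence of slots for which this happens, on the random choices of the algorithm, and on all $y_{s'}$ with $s'\ne s$. The other $n-1$ rows are now fixed, while $y_s$ still has distribution $\mu_{\sigma,b}$. By Observation 5, the algorithm follows a tree on this row. It therefore spends at least $h(\sigma,b)>\lambda b$ probes on it in expectation.

Different sites account for different rows, so the expected cost, averaged over $y$, is at least $\lambda V/e$. Some outcome of $y$ thus gives a ratio of at least $\lambda/(7e)\ge\lambda/20$. □

### 5.2. Learning to Leave the Hard Nodes

Fix an integer $\lambda\ge4$, and let $B$ be the least level with $\lambda B\ge m$. For a level $b<B$, we say that a tree $\tau$ *escapes* on $x$ at level $b$ if $\tau_b(x)$ is not $(b,\lambda)$-hard. This can be decided from the $b$ entries that $\tau$ probes.

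For each level $b<B$, the algorithm keeps a weight $w_b(\tau)$ for every tree, initially 1. Let $p_b(x)$ be the fraction of the total weight that belongs to trees escaping on $x$ at level $b$. Let $q_b=\min\{1,\lambda b/\pi\}$, with $q_b=1$ if $\pi=0$. Each row is handled by Algorithm 1 and then by Algorithm 2.

**Algorithm 1** Solve($x$)

> **for** each level $b<B$ in increasing order **do** (stage $b$)
>
> &emsp;Draw $3\lambda$ trees independently, with probabilities proportional to $w_b$.
>
> &emsp;Follow each of them for $b$ probes.
>
> &emsp;**if** one of them escapes **then**
>
> &emsp;&emsp;Let $\tau$ be the first that does, and let $\sigma=\tau_b(x)$.
>
> &emsp;&emsp;Run $A_{\sigma,b}$ for at most $16\lambda b$ probes.
>
> &emsp;**if** the entries seen form a certificate **then return**
>
> Probe all of $x$ (stage $B$).

**Algorithm 2** Learn($x$)

> **for** each level $b<B$ whose stage was run on $x$ **do**
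>
> &emsp;**with** probability $q_b$, independently, **do**
>
> &emsp;&emsp;Inspect $x$.
>
> &emsp;&emsp;**if** $p_b(x)<1/\lambda$ **then** (update at level $b$)
>
> &emsp;&emsp;&emsp;Multiply $w_b(\tau)$ by $\lambda$ for every $\tau$ that escapes on $x$ at level $b$.

For the analysis, fix rows $x_1,\dots,x_n$ and a tree $\tau^*$ that attains $\mathrm{OPT}(x_1,\dots,x_n)$. Call a row *slow* at level $b$ if $\mathrm{cost}(\tau^*,x_t)>b$, and let $n_b$ be the number of slow rows. We first bound the number of updates. Only the hard nodes of $\tau^*$ enter the bound, however large the rest of that tree is.

**Lemma 9.** *Let $U$ be the number of updates at a level $b<B$, and let $U^-$ be the number of these that are made on slow rows. Then $U\le2G(b,\lambda)\log_\lambda m+2U^-$.*

*Proof.* Let $S$ be the set of $(b,\lambda)$-hard nodes of $\tau^*$ of depth less than $b$. Let $\mathcal{T}$ be the set of trees that agree with $\tau^*$ on $S$. A tree makes a separate choice among at most $m$ columns at each partial row, and $|S|\le G(b,\lambda)$. So $\mathcal{T}$ initially has at least a fraction $m^{-G(b,\lambda)}$ of the total weight.

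Let $x$ be a row that is not slow. Then $\tau^*_b(x)$ is a certificate, and so it is not hard. Let $i\le b$ be the least index for which $\tau_i^*(x)$ is not hard. The earlier nodes on this path belong to $S$, so $\tau_i(x)=\tau^*_i(x)$ for all $\tau\in\mathcal{T}$. By Observation 3, its extension $\tau_b(x)$ is not hard either. Thus every tree in $\mathcal{T}$ escapes on $x$.

It follows that $U-U^-$ of the updates multiply the weight of $\mathcal{T}$ by $\lambda$, and no update decreases it. Every update multiplies the total weight by $1+(\lambda-1)p_b(x)<2$. Hence
$$m^{-G(b,\lambda)}\,\lambda^{U-U^-}\le2^U .$$
Taking logarithms to base $\lambda$ and using $\log_\lambda2\le1/2$ gives the claim. □

Let $r_b$ be the expected number of rows on which stage $b$ is run.

**Lemma 10.** *For every level $b<B$,*
$$r_{2b}\le\frac{r_b}{8}+3n_b+\frac{2G(b,\lambda)\log_\lambda m}{q_b}.$$

*Proof.* Call a row $x$ *light* if stage $b$ is run on it and $p_b(x)<1/\lambda$ at that time. Let $\ell$ be the expected number of light rows. Each light row causes an update with probability $q_b$, and no other row causes one. So $\mathbb{E}U=q_b\ell$ and $\mathbb{E}U^-\le q_bn_b$. Lemma 9 gives
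$$\ell\le\frac{2G(b,\lambda)\log_\lambda m}{q_b}+2n_b .$$

Consider a row $x$ that enters stage $b$ and is neither light nor slow. The probability that none of the $3\lambda$ trees escapes is at most $(1-1/\lambda)^{3\lambda}\le e^{-3}<1/16$. If one escapes, then $h(\sigma,b)\le\lambda b$. Since $x$ is not slow, $C(x)\le b$, and so $x\in X(\sigma,b)$. By Markov's inequality, $A_{\sigma,b}$ then fails to finish within $16\lambda b$ probes with probability at most $1/16$.

Such a row therefore reaches the next stage with probability at most $1/8$. Hence $r_{2b}\le r_b/8+\ell+n_b$. □

### 5.3. The Cost

Summing over the stages gives a guarantee for every sequence of rows. The algorithm does not need to know the length of the sequence.

**Theorem 11.** *Let $\lambda\ge4$ be an integer and let $\pi\ge0$. On every sequence $x_1,\dots,x_n\in X$ that is fixed in advance, the expected cost of the algorithm is at most*
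$$350\lambda\cdot\mathrm{OPT}(x_1,\dots,x_n)+110\log_\lambda m\sum_bG(b,\lambda)\max\{\lambda b,\pi\}.$$

*Proof.* A stage $b<B$ makes at most $19\lambda b$ probes, and its inspection costs $q_b\pi\le\lambda b$ in expectation. Stage $B$ makes at most $m\le\lambda B$ probes. So the expected cost is at most $20\lambda T$, where $T=\sum_{b\le B}b\,r_b$. Since $r_1=n$, Lemma 10 yields
$$T\le n+\frac T4+6\sum_bb\,n_b+4\log_\lambda m\sum_bG(b,\lambda)\frac{b}{q_b}.$$

Write $\mathrm{OPT}=\mathrm{OPT}(x_1,\dots,x_n)$. The levels at which $x_t$ is slow sum to at most $2\,\mathrm{cost}(\tau^*,x_t)$, so $\sum_bb\,n_b\le2\,\mathrm{OPT}$. Also $n\le\mathrm{OPT}$ and $b/q_b=\max\{b,\pi/\lambda\}$. Therefore
$$T\le\frac43\left(13\,\mathrm{OPT}+\frac{4\log_\lambda m}{\lambda}\sum_bG(b,\lambda)\max\{\lambda b,\pi\}\right),$$
and the claim follows. □

For independent rows from $D$, the expectation of $\mathrm{OPT}(x_1,\dots,x_n)$ is at most $n\cdot\mathrm{OPT}(D)$, and $\mathrm{OPT}(D)\ge c_0$. Recall also that $\lambda b<m$ whenever $G(b,\lambda)>0$. Taking $\pi=0$ and $\pi=m$, we obtain for every integer $\lambda\ge4$
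$$\rho(n)\le350\lambda+\frac{110\,\lambda\,W(\lambda)\log_\lambda m}{nc_0},\tag{1}$$
$$\rho^*(n)\le350\lambda+\frac{110\,m\log_\lambda m}{nc_0}\sum_bG(b,\lambda).\tag{2}$$

**Theorem 12.** *For every problem and every $n\ge1$,*
$$\frac{\Phi(n)}{40}\le\rho(n)\le\mathcal{O}\big(\Phi(n)\cdot L\big),\qquad\text{where } L=1+\sqrt{\frac{\log m}{\log(\Phi(n)+\log m)}}$$
*and the hidden constant is absolute. Moreover, for every integer $\lambda\ge4$:*

1. *if $nc_0\le W(\lambda)$, then $\rho^*(n)\ge\rho(n)\ge\lambda/20$;*
2. *if $nc_0\ge W(\lambda)\log_\lambda m$, then $\rho(n)\le460\lambda$;*
3. *if $nc_0\ge(m/\lambda)\,W(\lambda)\log_\lambda m$, then $\rho^*(n)\le460\lambda$.*

*Proof.* The three numbered claims follow from Theorem 8, from (1), and from (2) with $\sum_bG(b,\lambda)\le W(\lambda)$.

Let $\varphi=\Phi(n)$. If $\varphi=1$, the lower bound is trivial. Otherwise $W(\varphi-1)\ge nc_0$, and Theorem 8 gives $\rho(n)\ge(\varphi-1)/20\ge\varphi/40$.

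For the upper bound, let $K$ be the power of two with $2L\le K<4L$, and let $\lambda=2K\varphi$. By Lemma 7,
$$W(\lambda)\le\frac{2W(\varphi)}{K^2}<\frac{nc_0}{2L^2}.$$
Put $a=\varphi+\log m\ge2$. If $\varphi\ge a/2$, then $\lambda\ge a$. Otherwise $\log m>a/2$, so $L^2\ge a/(2\log a)\ge\sqrt a/3$, and $\lambda\ge4L\ge a^{1/4}$. In both cases $\log_\lambda m\le4\log m/\log a\le4L^2$. Now (1) gives $\rho(n)\le570\lambda=\mathcal{O}(\varphi L)$. □

For $m\ge4$, the factor $L$ is at most $1+\sqrt{\log m/\log\log m}$. If $\Phi(n)\ge m^\varepsilon$, it is at most $1+1/\sqrt\varepsilon$. Since $\mathrm{OPT}(x_1,\dots,x_n)\ge nc_0$, the same upper bounds hold for arbitrary fixed sequences, against the best tree in hindsight. In the open model, adversarial rows are thus harder than independent rows by a factor of at most $\mathcal{O}(L)$.

**Corollary 13.** *Every problem satisfies $\rho^*(n)\ge\rho(n)=\Omega(\rho(1)/\sqrt n)$, with an absolute constant.*

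*Proof.* Let $K$ be the power of two with $\sqrt{2n}\le K<2\sqrt{2n}$, and let $\lambda=2K\Phi(n)$. Lemma 7 gives $W(\lambda)<c_0$. Every non-zero term of $W$ is at least $c_0$, so $W(\lambda)=0$. By (1), $\rho(1)\le350\lambda=\mathcal{O}(\sqrt n\,\Phi(n))=\mathcal{O}(\sqrt n\,\rho(n))$. □

### 5.4. Two Limits

We now show that the factor $L$ cannot be improved in general, and that the two models can differ. In both examples $\Sigma=\{0,1\}$, a certificate is any partial row that contains a 1, and some fixed $R$ columns contain a 1 of every admissible row. Then $c_0=1$ and $h\le R$. A tree has at most one all-zero node at each depth, so
$$W(1)\le\sum_{b<R}b^2<2R^2,\tag{3}$$
where the sum is over levels.

**Proposition 14.** *For infinitely many $m$, there are a problem and an $n$ such that $\Phi(n)=1$ and $\rho(n)=\Omega(\sqrt{\log m/\log\log m})$.*

*Proof.* Let $R\ge2$ and $n=2R^2$. Index the columns by the functions $f:\{1,\dots,n\}\to\{1,\dots,R\}$, so that $m=R^n$ and $R=\Theta(\sqrt{\log m/\log\log m})$. The admissible rows are the rows $x_{i,a}$, where $x_{i,a}$ has a 1 in column $f$ exactly if $f(i)=a$. The $R$ constant functions cover all rows, so $\Phi(n)=1$ by (3).

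Choose $f^*$ uniformly, and let $D$ be the distribution of $x_{i,f^*(i)}$ for a uniform index $i$. Probing $f^*$ shows that $\mathrm{OPT}(D)=1$. Each index $i$ is drawn exactly once with probability at least $1/e$. In that case $f^*(i)$ is uniform given all other rows, and each probe succeeds for exactly one of its $R$ values. The row then costs at least $R/2$ in expectation. Hence $\rho(n)\ge R/(2e)$. □

**Proposition 15.** *For all $m\ge R\ge2$, there is a problem with $\rho(n)\le1840$ for $n\ge R^2\log m$, and $\rho^*(n)\ge R/24$ for $n\le m/R-1$.*

*Proof.* Admit all rows that have a 1 among the first $R$ columns. The first claim follows from (3) and Theorem 12 with $\lambda=4$.

For the second claim, choose a column $j>R$ uniformly. Give every row a 1 in column $j$ and a 1 in a fresh uniform column among the first $R$, and set all other entries to 0. This distribution has $\mathrm{OPT}=1$.

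Compare the run of an algorithm with the *blank* run, in which column $j$ is set to 0. In the blank run, count in each row the distinct probes to the first $R$ columns until the 1 is found. The total is at most $nR$ and has mean at least $nR/2$. So it is at least $nR/4$ with probability at least $1/3$.

The blank run is independent of $j$, and $m-R\ge nR$. Given that run, its first $\lceil nR/4\rceil$ probes thus miss column $j$ with probability at least $1/2$. The two runs agree until $j$ is probed, so the expected cost is at least $nR/24$. □

For a large constant $R$, this problem reaches ratio 1840 after $\mathcal{O}(\log m)$ rows in the open model, but needs $\Omega(m)$ rows in the closed model.

## 6. Customers with Larger Demands

We return to the bookstore, where the two models turn out to agree. Rows are customers and columns are books. The ratings are $\Sigma=\{0,1,\dots,q\}$, where 0 means dislike.

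A *goal* is a non-empty family of non-empty multisets of positive ratings that is closed under adding elements. A partial row is a certificate if its positive ratings form a member of the family. As in [16], we assume only feasibility: $X$ consists of all rows that meet the goal. Here $c_0$ is the size of a smallest member of the family, and we assume $c_0\le m$.

Let $N(b)$ be the number of strings over $\Sigma$ of length less than $b$ that do not meet the goal. Let $d$ be the least integer such that
$$d\ge c_0\qquad\text{and}\qquad d\cdot N(d)\ge nc_0 .$$

**Theorem 16.** *For every goal with $d\le m$,*
$$\Omega\left(\frac md\right)\le\rho(n)\le\rho^*(n)\le\mathcal{O}\left(\frac md\sqrt{\frac{\log m}{\log(2m/d)}}\right),$$
*with absolute constants. In particular, for fixed $\varepsilon>0$, both ratios are $\Theta(m/d)$ if $d\le m^{1-\varepsilon}$.*

*Proof.* For the lower bound we may assume $m\ge16d$. Let $\lambda=\lfloor m/(16d)\rfloor$, and let $b$ be the level with $2d\le b<4d$. Consider a partial row $\sigma$ with $|\sigma|<d$ that does not meet the goal. Take a smallest member of the goal, and let $Y$ be a minimal sub-multiset of it whose addition to $\sigma$ meets the goal. Then $1\le|Y|\le c_0\le d$.

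Extend $\sigma$ by placing the ratings of $Y$ in uniformly random distinct unprobed columns, and zeros elsewhere. The resulting row lies in $X(\sigma,b)$. By minimality, every element of $Y$ must be found. Even if the positions of all but one are disclosed, the last is uniform among at least $m-2d$ columns. Thus $h(\sigma,b)\ge(m-2d)/2>m/4>\lambda b$.

In any tree, each of the $N(d)$ failing strings therefore leads to a different $(b,\lambda)$-hard node. So $W(\lambda)\ge bN(d)\ge nc_0$, and Theorem 8 gives $\rho(n)=\Omega(m/d)$.

For the upper bound, let
$$K=4\left\lceil\sqrt{\frac{\log m}{\log(2m/d)}}\right\rceil,\qquad\lambda=\left\lceil\frac{Km}{d}\right\rceil .$$
Then $\lambda\ge4m/d\ge4$, and hence $\log_\lambda m\le K^2$. A hard node is not a certificate, and different nodes of a tree have different answer strings. So $G(b,\lambda)\le N(b)$, and only levels with $c_0\le b<d/K$ contribute to (2). If there is no such level, we are done. Otherwise $d>c_0$, so $(d-1)N(d-1)<nc_0$ by the minimality of $d$.

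Appending a zero to a failing string keeps it failing. The number of failing strings of a given length is thus non-decreasing in the length, and so is $N(b)/b$. For the contributing levels we get
$$N(b)\le\frac{b\,N(d-1)}{d-1}\le\frac{4b\,nc_0}{d^2}.$$
These levels sum to less than $2d/K$, so $\sum_bG(b,\lambda)\le8nc_0/(Kd)$. Now (2) gives $\rho^*(n)\le350\lambda+880Km/d=\mathcal{O}(Km/d)$. □

**Corollary 17.** *The following statements hold in both the open and the closed model.*

1. *Fix $\varepsilon>0$, and suppose that ratings are binary and every customer wants $k$ liked books. If $2kn^{1/(k+1)}\le m^{1-\varepsilon}$, the ratio is $\Theta\big(m/(kn^{1/(k+1)})\big)$, with constants that depend only on $\varepsilon$.*
2. *Fix any goal, and let $m=n\to\infty$. If there is a least $k$ such that every $k$ positive ratings meet the goal, the ratio is $\Theta(n^{k/(k+1)})$. If there is no such $k$, it is $\Theta(n/\log n)$.*

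*Proof.* In the first case $c_0=k$ and $N(b)=\sum_{j=1}^k\binom bj$. For $b\ge k$ this lies between $(b/k)^k$ and $(eb/k)^k$. Hence $kn^{1/(k+1)}/e\le d\le\lceil kn^{1/(k+1)}\rceil$.

In the second case, suppose first that $k$ exists. Then some multiset of size $k-1$ fails. So the number of failing strings of length $i$ lies between $\binom i{k-1}$ and $\sum_{j<k}\binom ijq^j$. This gives $N(b)=\Theta(b^k)$ and $d=\Theta(n^{1/(k+1)})$.

If $k$ does not exist, some positive rating $a$ occurs arbitrarily often in failing multisets. Then all strings over $\{0,a\}$ fail, so $2^b-1\le N(b)\le(q+1)^b$ and $d=\Theta(\log n)$. In all cases the claim follows from Theorem 16. □

For example, suppose that customers answer "dislike", "mediocre" or "like", and want one book they like. The middle rating raises the ratio from $\Theta(\sqrt n)$ to $\Theta(n/\log n)$. The richer feedback tells the quasi-offline algorithm who the customer is, in a code that the online algorithm has no time to learn.

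## 7. Conclusion

For every zero-error query problem with unit-cost probes, the price of not knowing the distribution is governed by the number of hard nodes that fit into a shallow decision tree. In the open model, this count determines the quasi-competitive ratio up to a factor $\mathcal{O}(\sqrt{\log m/\log\log m})$, and up to a constant when the ratio is polynomial in $m$. For recommendation goals based on the multiset of positive ratings, it does so in the closed model too. The $\sqrt n$ of [16] is the first member of the sequence $n^{1/2},n^{2/3},n^{3/4},\dots$, and no problem's ratio falls faster than $1/\sqrt n$, up to a constant, from its single-row value.

Three questions remain open. Proposition 15 shows that a formula for all problems in the closed model needs a further parameter, which measures the cost of discovering a useful column. We also do not know for which problems the optimal ratio can be reached in polynomial time. Finally, it is open whether the upper bounds of Section 6 hold when each probe goes to a random unsatisfied customer.
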